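\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\title{Price Competition and Rebates\\ in Adoption of New Technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logit diffusion model of Wang and Bose when two or more firms compete in prices. Firms may differ in quality and cost. Consumers may form a finite network of segments with arbitrary peer effects, provided one segment is strictly the slowest to adopt near saturation. We prove that the $T$-period game has exactly one subgame perfect equilibrium, among all mixed and history-dependent ones, in three cases: (a) the horizon is long, firms are patient, and prices have a nonbinding ceiling of at most $\ln T$ minus a constant; (b) there is one segment, peer effects are low, and firms are patient; (c) every firm is small. Equilibrium prices equal static Bertrand prices that depend on neither the peer network, the adoption level, nor the rebates. The error is exponentially small in the remaining time, plus a term of the order of the discount rate. In the long-horizon undiscounted limit, rebates therefore reach consumers in full, and rebate design becomes a control problem at fixed prices. In the one-segment undiscounted model without a ceiling, we obtain two contrasts with monopoly. As the horizon grows, a monopolist keeps all of a permanent rebate. Over a fixed horizon $T\ge2$ with a large peer effect $q$, a monopolist overcomes a cost disadvantage of order $q$, whereas competing firms overcome only one of order $\sqrt q$.
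\end{abstract}

\section{Introduction}
\label{sec:intro}

Since \citet{bass}, the spread of a new durable product has been modeled through two opposing forces. Each sale makes later sales easier through peer effects, and each sale removes a buyer from the market. A seller who understands this varies its price over the life of the product. The monopoly version of that problem has been studied from \citet{robinson} and \citet{kalish} through \citet{bouhmady}. \citet{kalishlilien} added a government that subsidizes purchases; see \citet{sadana} for a recent Stackelberg formulation.

\citet{wangbose} give a tractable discrete-time setting for these questions, in which the adoption hazard is a logit function of the price and the adoption level. They prove structural results for a monopolist's finite-horizon problem and solve the one-period rebate game. They leave open what happens when several firms compete, as they do in the markets for electric vehicles and rooftop solar that motivate the model. They also leave open how percentage rebates compare with fixed sums. Both questions depend on how competing firms adjust their prices to a rebate.

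Much of the literature on competitive diffusion pricing, such as \citet{thompson} and \citet{dockner}, lets firms commit to price paths at the outset. Equilibria in which firms react to the state of the market have been obtained for special demand systems \citep{gaunersdorfer}. The closest result we know is that of \citet{helmes}. They characterize when a unique Markovian equilibrium exists in an infinite-horizon, continuous-time adoption game with constant-elasticity demand, by separating each value function into a firm factor and a market factor. For Bass models with logit demand, \citet{cosguner} treat competition computationally. We know of no uniqueness theorem for such models that covers history-dependent strategies over a long finite horizon.

We prove such a theorem in Section~\ref{sec:game}, for the model of Section~\ref{sec:model}. When firms are patient and the horizon is distant, the equilibrium is very simple. Each firm charges almost exactly what it would charge in a one-shot market where every consumer has to buy. It neither cuts its price to start the diffusion nor raises it once peer effects take hold. This holds for peer effects of any strength. Section~\ref{sec:paths} shows that a second firm thereby reverses the incidence of a permanent rebate. Section~\ref{sec:rebate} reduces the policymaker's problem to one at fixed prices, of the kind studied by \citet{lobel}, and ranks the rebate instruments.

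Competition also has a cost, because no firm collects the value created by early adopters. The role of a sponsor in launching a network good is known from \citet{katz}, and jumps in a static monopolist's sales under logit peer effects from \citet{nadal}. In Section~\ref{sec:high} we find the order of magnitude of this cost when the horizon is fixed and peer effects are high.

Our contributions are the following.
\begin{itemize}
\item We prove existence and uniqueness of subgame perfect equilibrium, and identify its prices, in three regimes: a long horizon with patient firms and a nonbinding price ceiling, one segment with low peer effects and patient firms, and small firms (Theorem~\ref{thm:main}, under the generic Assumption~\ref{as:slow}). Some restriction is necessary (Proposition~\ref{prop:needed}).
\item In the one-segment undiscounted model with a fixed horizon $T\ge2$ and large $q$, we show that peer effects lower the rebate needed for take-off by $\Theta(q)$ under monopoly, but by only $\Theta(\sqrt q)$ in every equilibrium under competition (Theorem~\ref{thm:high}).
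\item At the limiting prices of Theorem~\ref{thm:main}, we find the cheapest permanent firm-specific rebates and the excess cost of percentage rebates (Proposition~\ref{prop:instruments}).
\end{itemize}

\section{The Adoption Model with Competing Products}
\label{sec:model}

There are $n$ firms. Firm $i$ has quality $p_i\in\R$ and unit cost $C_i\ge0$. Consumers belong to $J$ segments with masses $N_j>0$ that sum to one. At time $t$, a mass $F_{j,t}$ of segment $j$ has adopted and a mass $S_{j,t}=N_j-F_{j,t}$ has not. We assume $S_{j,0}>0$ and write $\bar S_t=\sum_jS_{j,t}$.

The policymaker announces rebates $r_0,\dots,r_{T-1}\in[0,\bar r]$. A non-adopter in segment $j$ values product $i$, at price $\pi_{i,t}$, at
\[
p_i+h_j+\sum_{l}q_{jl}F_{l,t}-(\pi_{i,t}-r_t),
\]
and values waiting at zero. Every option also receives an independent standard Gumbel shock, and she chooses the best one. The numbers $h_j$ and the peer effects $q_{jl}$ are arbitrary reals. Dropping the time index, put
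\begin{equation}
\begin{gathered}
b_i=e^{p_i-\pi_i},\qquad b=\sum_ib_i,\qquad b_{-i}=b-b_i,\\
w_j=\exp\Big(h_j+r+\sum_lq_{jl}F_l\Big),\qquad D_j=1+w_jb .
\end{gathered}
\end{equation}
The next state and the sales of firm $i$ are
\begin{equation}
S_j^+=\frac{S_j}{D_j},\qquad x_i=b_i\sum_j\frac{S_jw_j}{D_j}.
\label{eq:dynamics}
\end{equation}
When $J=1$ we drop the segment index. For $n=J=1$ and $h=0$, this is the model of \citet{wangbose}. Peer effects attach to the technology and not to a brand, and all segments rank the brands alike.

\begin{assumption}\label{as:slow}
The numbers $\bar h_j\coloneqq h_j+\sum_lq_{jl}N_l$ have a unique minimizer, labeled $j=1$.
\end{assumption}

Thus one segment is the slowest to adopt near saturation. The assumption is vacuous for $J=1$ and holds for almost all parameters otherwise.

\section{The Competitive Pricing Problem}
\label{sec:game}

In the game $\cG$, the firms simultaneously choose prices in $[0,\bar\pi]$ at each time $t=0,\dots,T-1$, having seen all earlier prices. We write $\bar\pi=\infty$ when there is no ceiling. Firm $i$ maximizes the expectation of
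\[
\sum_{t=0}^{T-1}\delta^t(\pi_{i,t}-C_i)\,x_{i,t},\qquad \delta\in(0,1].
\]
The monopoly problem $\mathcal P$ of \citet{wangbose} is the case $n=J=\delta=1$, $\bar\pi=\infty$. An \emph{equilibrium} is a subgame perfect equilibrium in strategies that may be mixed and may depend on the whole history. We write $V_{i,t}$ for the profit-to-go of firm $i$, and put $m_i=\pi_i-C_i$ and $a_i=p_i-C_i$.

\subsection{Towards Solving $\cG$}

Let $n\ge2$. Consider the one-shot logit market with no outside option, where firm $i$ earns $m_ib_i/b$ \citep{anderson}. This payoff is single-peaked in $m_i$. The pure equilibrium prices $\pi_i^\circ=C_i+m_i^\circ$ and shares $s_i=b_i^\circ/b^\circ$ are therefore given by the first-order conditions
\begin{equation}
m_i^\circ=\frac1{1-s_i},\qquad \ln s_i+\frac1{1-s_i}=a_i-\ln b^\circ .
\label{eq:bertrand}
\end{equation}
For each value of $b^\circ$, the second equation determines $s_i\in(0,1)$. The sum $\sum_is_i$ decreases strictly from $n$ to $0$ as $b^\circ$ grows, so exactly one solution has $\sum_is_i=1$. Firm $i$ earns
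\begin{equation}
v_i^\circ\coloneqq s_im_i^\circ=m_i^\circ-1=b_i^\circ/b_{-i}^\circ .
\label{eq:v}
\end{equation}
For identical firms, $\pi_i^\circ=C+n/(n-1)$.

To see why these prices matter in $\cG$, let $\delta=1$ and suppose that each consumer left for tomorrow is worth $v_i^\circ$ to firm $i$. Its payoff today is then
\begin{equation}
v_i^\circ\bar S+\Big(\sum_lx_l\Big)\Big(m_i\frac{b_i}{b}-v_i^\circ\Big).
\label{eq:cancel}
\end{equation}
If the rivals charge $\pi^\circ$, the last factor is at most zero, and it vanishes at $\pi_i^\circ$. Peer effects and rebates enter only through total sales, which multiply this factor. Hence $\pi^\circ$ is an equilibrium today, and each consumer is again worth $v_i^\circ$.

This observation does not solve $\cG$, whose terminal values are zero. There are two obstacles. First, multiple equilibria late in a game can serve as rewards and punishments much earlier \citep{benoit}. Second, equilibrium prices depend on derivatives of $V_{i,t+1}$, and the rivals' prices affect $V_{i,t}$ to first order. Each step of backward induction thus costs one derivative, a loss that the envelope theorem prevents under monopoly.

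Fix $P\ge1$ such that $C_i\le P$ and $v_i^\circ\le P$ for all $i$, and $|\ln\sum_ie^{p_i}|\le P$. The constants in the next theorem depend only on $P$, $\bar r$ and the consumer data $(N_j,h_j,q_{jl},F_{j,0})$, and in case (b) they do not depend on $q$. In particular, they are independent of $n$, $T$, $\delta$ and the rebate schedule.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let Assumption~\ref{as:slow} hold. There are constants $K<\infty$, $\theta,\delta_0\in(0,1)$ and $q_0,s_0>0$ such that the conclusion below holds, for every rebate schedule, in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Long horizon: $\delta\ge\delta_0$ and $1+\max_i\pi_i^\circ\le\bar\pi\le\ln T-K$.
\item Low peer effects: $J=1$, $0\le q\le q_0$, $\delta\ge\delta_0$ and $\bar\pi=\infty$, with $T$ arbitrary.
\item Small firms: $\max_is_i\le s_0$ and $\bar\pi=\infty$, with $T$ and $\delta$ arbitrary.
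\end{enumerate}
The game $\cG$ has exactly one equilibrium. It is pure, and its prices depend only on the time and the state. After every history,
\begin{equation}
|\pi_{i,t}-\pi_i^\circ|+\Big|\frac{V_{i,t}}{\bar S_t}-v_i^\circ\Big|\le K\Delta_t,
\qquad \Delta_t\coloneqq\theta^{T-t}+1-\delta .
\label{eq:main}
\end{equation}
In case (a) the ceiling never binds, and the outcome remains a Nash equilibrium outcome when the ceiling is removed.
\end{theorem}

Cases (a) and (c) place no bound on the strength of peer effects. Case (a) covers any fixed ceiling above $1+\max_i\pi_i^\circ$, however high, once $T$ is large. Case (c) covers, for example, $n$ identical firms with $p_i=p-\ln n$ once $n$ is large.

The proof is in Appendix~\ref{app:main}. Near saturation, we carry out backward induction on power series in the state. On a term of degree $k$, the lost derivative costs a factor linear in $k$, while the shrinking of the market gains a factor exponential in $k$. The key estimate, \eqref{eq:multiplier}, shows that the gain wins in every degree. We then extend the solution to the remaining states in a bounded number of steps. The ceiling serves only to make every history approach saturation before the final periods.

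The conclusion does not hold without some restriction. The next result is proved in Appendix~\ref{app:needed}.

\begin{proposition}\label{prop:needed}
For each $n\ge2$ there is a market with identical firms, $J=\delta=1$, no rebates and no ceiling, in which, for every $T\ge3$, the game $\cG$ has either no pure equilibrium or more than one equilibrium.
\end{proposition}

\subsection{Competitive Pricing with High Peer Effects}
\label{sec:high}

Case (a) fixes the peer effects and lets the horizon grow. We now do the opposite. Take $J=\delta=1$, $h=F_0=0$, $p_i\ge0$, $\bar\pi=\infty$, and a constant rebate $r\ge0$. Define
\[
\omega_i=\frac{e^{a_i}}{\sum_le^{a_l}},\qquad L=-\ln\sum_le^{a_l}-r .
\]
The \emph{cost gap} $L$ measures how far cost exceeds the stand-alone appeal of the technology, net of the rebate.

The next theorem applies to every equilibrium. It also applies if firms may withdraw for a period (charge $+\infty$) and may observe a public random signal at the start of each period. With these two additions an equilibrium exists. Indeed, \citet{harris} show that finite-horizon games with observed actions, compact metric action sets and continuous payoffs have subgame perfect equilibria once public randomization is allowed.

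\begin{theorem}\label{thm:high}
In this setting, fix $n\ge2$, $T\ge2$, the weights $\omega_i$ and $\varepsilon\in(0,1/2)$. There are $0<\kappa_1<\kappa_2$ such that the following holds for all sufficiently large $q$.
\begin{enumerate}[label=(\roman*)]
\item In every equilibrium, $\E F_T\ge1-\varepsilon$ if $L\le\kappa_1\sqrt q$, and $\E F_T\le\varepsilon$ if $L\ge\kappa_2\sqrt q$.
\item Let one firm own all $n$ products, and put $\kappa_{\rm M}=(T-1)/(2T)$. In every optimal plan, $F_T\ge1-\varepsilon$ if $L\le(\kappa_{\rm M}-\varepsilon)q$, and $F_T\le\varepsilon$ if $L\ge(\kappa_{\rm M}+\varepsilon)q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:high}. The square root has a simple source. Closing the gap requires a mass $L/q$ of early sales at a loss of order $L$ each, so the launch costs about $L^2/q$. A monopolist later earns an amount of order $q$, but competing firms earn an amount that is bounded in $q$. If the gap before the rebate exceeds $q/2$, take-off therefore requires a rebate that is larger by $(\kappa_{\rm M}+o(1))q$ under competition than under monopoly.

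\section{Equilibrium Price and Sales Paths}
\label{sec:paths}

In the cases of Theorem~\ref{thm:main}, let $T\to\infty$ and $\delta\to1$. On any fixed initial window, prices converge to $\pi^\circ$, and sales converge to the solution of \eqref{eq:dynamics} with $b=b^\circ$. For $J=1$, this is the constant-price diffusion that produces the S-curves in \citet{wangbose}. The rise and fall that they observe in simulated monopoly prices disappears. Since $\pi^\circ$ does not depend on the rebates, each unit of rebate lowers the consumer's net price by one unit in the limit. A monopolist responds in the opposite way.

\begin{proposition}\label{prop:incidence}
Let $J=\delta=1$ and $q\ge0$. Compare no rebate with a constant rebate $r\in(0,\bar r]$, whose total outlay is at most $r(1-F_0)$.
\begin{enumerate}[label=(\roman*)]
\item If $n=1$ and $\bar\pi=\infty$, the rebate raises profit by at least $r(1-F_0)-o(1)$ as $T\to\infty$.
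\item In each case of Theorem~\ref{thm:main}, it changes each firm's profit by at most $2K\theta^T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (ii) follows from \eqref{eq:main}. For (i), take an optimal plan without the rebate, which exists by \citet[Proposition~1]{wangbose}, and let $X$ be its total sales. With the rebate, raising all prices by $r$ leaves sales unchanged and gains $rX$. It remains to show that $X\to1-F_0$.

Without the rebate, the margin at time $t$ is $a+h+qF_t+\ln(S_{t+1}/x_t)$. Since $-\sum_tx_t\ln x_t\le X\ln(T/X)$, the optimal profit is at most $X\ln T+O(1)$. For fixed $X'\in(0,1-F_0)$, selling $X'/T$ in each period is feasible for large $T$ and earns $X'\ln T-O(1)$. Hence $\liminf X\ge X'$.
\end{proof}

\section{Rebate Design with Competing Followers}
\label{sec:rebate}

We now let the policymaker lead. She values adoption during the first $\tau\le T$ periods, while the firms plan over the whole life of the product. Her payoff is
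\[
V^p(r)=\sum_{t=0}^{\tau-1}(1-\beta r_t)(\bar S_t-\bar S_{t+1}),\qquad\beta>0,
\]
evaluated at the equilibrium that follows the schedule $r$. For a constant rebate and $\tau=T$, this is the objective of \citet{wangbose}.

\subsection{Optimal Rebate Schedules}

Let $V^\circ(r)$ be the same sum with prices frozen at $\pi^\circ$.

\begin{corollary}\label{cor:stackelberg}
In each case of Theorem~\ref{thm:main}, $\sup_r|V^p(r)-V^\circ(r)|\le K'\Delta_0$, where the constant $K'$ may also depend on $\tau$ and $\beta$. Over any set of schedules, a maximizer of $V^\circ$ is thus within $2K'\Delta_0$ of the Stackelberg value.
\end{corollary}

\begin{proof}
The first $\tau$ steps of \eqref{eq:dynamics} are Lipschitz in the prices, uniformly in the schedule. Apply \eqref{eq:main} and note that $\Delta_t\le\theta^{-\tau}\Delta_0$ for $t<\tau$.
\end{proof}

For $J=1$, substitute $\tilde\pi_t=1/\beta-r_t$. Then $V^\circ/\beta$ is the objective of $\mathcal P$ with zero cost and $p=h+\ln b^\circ+1/\beta$, over prices $\tilde\pi_t\in[1/\beta-\bar r,1/\beta]$. In the limit, the policymaker thus solves the monopolist's problem, and her rebate path is the mirror image of its price path. For $\tau=1$, the single-period solution of \citet[Theorem~1]{wangbose} gives
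\[
r_0^\star=\frac1\beta-1-W\big(b^\circ e^{h+qF_0+1/\beta-1}\big),
\]
projected onto $[0,\bar r]$, where $W$ is the principal branch of the Lambert function.

\subsection{Firm-Specific and Percentage Rebates}

A permanent fixed sum $r_i$ on product $i$ replaces $p_i$ by $p_i+r_i$. Under a permanent percentage rebate at rate $\varphi\in(0,1)$, consumers pay $(1-\varphi)\pi_i$. In terms of these net prices, the game is $\cG$ with costs $(1-\varphi)C_i$ and with profits multiplied by $1/(1-\varphi)$. Both policies thus lead to games of the form treated in Theorem~\ref{thm:main}. We compare them at the limiting prices \eqref{eq:bertrand}, where the adoption path depends on the policy only through $b^\circ$.

\begin{proposition}\label{prop:instruments}
At the limiting prices, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Among vectors $(r_i)\in\R^n$ that induce a given $b^\circ$, exactly one minimizes the outlay per adopter. With $s_i$ the shares it induces, $r_i+s_i/(1-s_i)^2$ is the same for all $i$. This vector is nonnegative when $b^\circ$ is large enough.
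\item A percentage rebate induces the same sales as the fixed sums $r_i=\varphi C_i$. It costs $\frac{\varphi}{1-\varphi}\sum_i\frac{s_i}{1-s_i}$ more per adopter.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:bertrand}, the vectors in (i) correspond one-to-one to the points $s$ of the open simplex, through $r_i=\ln b^\circ+\ln s_i+1/(1-s_i)-a_i$. The outlay per adopter is
\[
\sum_is_ir_i=\ln b^\circ+\sum_i\Big(s_i\ln s_i+\frac{s_i}{1-s_i}-a_is_i\Big).
\]
This is strictly convex, has slope $-\infty$ at $s_i=0$, and diverges as $s_i\to1$. Its minimizer is therefore unique, interior and independent of $b^\circ$. At the minimizer, $\ln s_i+(1-s_i)^{-2}-a_i$ does not depend on $i$, which gives (i).

For (ii), both policies replace $a_i$ by $a_i+\varphi C_i$. The percentage rebate pays $\varphi\pi_i=\varphi C_i+\varphi m_i^\circ/(1-\varphi)$ on each unit of product $i$. Now average with the weights $s_i$.
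\end{proof}

The cheapest program thus gives smaller rebates on the products of larger firms. Part (ii) is the counterpart in our game of the classical comparison of unit and ad valorem taxes by \citet{suits}.

\section{Conclusions}

In the three regimes of Theorem~\ref{thm:main}, the competitive version of the Wang--Bose model has a unique equilibrium. When firms are patient and the horizon is distant, its prices are nearly independent of peer effects and rebates. Rebates then reach consumers, but firms do almost nothing to start the diffusion, so that task falls to the policymaker. Theorem~\ref{thm:high} measures the resulting cost when peer effects are high and the horizon is fixed.

Several questions remain. The example behind Proposition~\ref{prop:needed} uses histories off the equilibrium path, and we do not know whether the equilibrium \emph{path} is unique for large $T$ without a ceiling. We have not computed the thresholds $K$, $\delta_0$, $q_0$ and $s_0$. Finally, our argument rests on the cancellation in \eqref{eq:cancel}, and it does not cover brand-specific peer effects or forward-looking consumers.

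\appendix
\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{app:main}

All constants, including those implicit in $O(\cdot)$, depend only on the data listed before Theorem~\ref{thm:main}. Bounds on derivatives may also depend on their order. We use the maximum norm $|\cdot|$ and the operator norms it induces.

Margins lie in $\cM=\prod_i[-C_i,\infty)$. We also use $\cM'=\prod_i[-C_i-1,\infty)$. On $\cM'$ we have $b\le\bar b\coloneqq e^{P+1}$, and the maps $m\mapsto b$ and $m\mapsto(b_im_i)_i$ are bounded by constants, as are their derivatives of each order. Also $b^\circ\ge e^{-3P-1}$ and $b_{-i}^\circ\ge b^\circ/(1+P)$. For these reasons $n$ enters none of the estimates. Fix a constant $\theta_0<1$ with
\[
\theta_0\ge\big(1+e^{\bar h_1}\min_ib_{-i}^\circ\big)^{-1},
\qquad\text{and put}\qquad\theta=\frac{1+\theta_0}2 .
\]

\subsection{Coordinates and the stage game}

Let $z=(S_1,S_2/S_1,\dots,S_J/S_1)$ and $\zeta=(1,z_2,\dots,z_J)$, so that $S=z_1\zeta$. Then $w_j=\exp(\bar h_j+r-\sum_lq_{jl}S_l)$, and \eqref{eq:dynamics} becomes
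\[
z_j^+=\lambda_jz_j,\qquad\lambda_1=\frac1{D_1},\qquad\lambda_j=\frac{D_1}{D_j}\quad(j\ge2).
\]
We use these formulas on $\Omega=\{z\in(0,\infty)^J:\bar S<2\}$ and at $z=0$. There, $\underline w\le w_j\le\bar w$ for positive constants, and $D_j\le1/c$ with $c\coloneqq1/(1+\bar w\bar b)$.

\begin{lemma}\label{lem:lyapunov}
There are constants $K_0,c_0>0$ such that $\cL(z)\coloneqq|z|e^{K_0\bar S}$ satisfies $\cL(z^+)\le e^{-c_0b}\cL(z)$ for all $z\in\Omega$, $b\in(0,\bar b]$ and $r\in[0,\bar r]$.
\end{lemma}

\begin{proof}
We have $\bar S-\bar S^+\ge c\underline wb\bar S$ and $\ln\lambda_1\le-c\underline wb$. For $j\ge2$, the mean value theorem gives $\ln\lambda_j=\xi b(w_1-w_j)$ for some $\xi\in[c,1]$. By Assumption~\ref{as:slow}, $w_1-w_j\le-c'+K'\bar S$ for positive constants $c',K'$. Hence $\ln\lambda_j\le b(-cc'+K'\bar S)$. Take $K_0=K'/(c\underline w)$ and $c_0=c\min(\underline w,c')$.
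\end{proof}

Each set $\Omega(\ell)\coloneqq\{z\in\Omega:\cL(z)<\ell\}$ is thus open, contained in $(0,\ell)^J$, and invariant under all prices.

Suppose the discounted continuation value of firm $i$ is the function $v_i^\circ\bar S+S_1\psi_i(z)$, evaluated at the next state. Its payoff in the current period is then $v_i^\circ\bar S+S_1Q_i$, where
\begin{equation}
\begin{gathered}
Q_i(m;z,\psi)=\chi g_i+\Psi_i,\\
\chi=\sum_j\frac{\zeta_jw_j}{D_j},\qquad g_i=b_im_i-v_i^\circ b,\qquad\Psi_i=\lambda_1\psi_i(z^+).
\end{gathered}
\label{eq:Q}
\end{equation}
Here $\chi\ge c\underline w$, and $\chi$ and $\Psi$ depend on $m$ only through $b$. Differentiating gives $\partial Q_i/\partial m_i=-b_i\chi G_i$, where
\begin{equation}
G_i(m;z,\psi)=m_i-m_i^\circ-\gamma g_i+\frac{\partial_b\Psi_i}{\chi},\qquad\gamma=-\frac{\partial_b\chi}{\chi}.
\label{eq:G}
\end{equation}
The number $\gamma$ is a weighted average of the $w_j/D_j$, so $\gamma>0$ and $1-\gamma b\ge c$.

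We look for values of the form $V_{i,t}=v_i^\circ\bar S+S_1\psi_{i,t}(z)$. The terminal condition, and the function $\psi$ to be used in \eqref{eq:Q} at time $t$, are
\begin{equation}
\psi_T=-v^\circ\sum_j\zeta_j,\qquad\tilde\psi_t=\delta\psi_{t+1}+(1-\delta)\psi_T .
\label{eq:terminal}
\end{equation}
We will construct functions $m_t$ and $\psi_t$ that satisfy, with $r=r_t$,
\begin{equation}
G(m_t(z);z,\tilde\psi_t)=0,\qquad\psi_t(z)=Q(m_t(z);z,\tilde\psi_t).
\label{eq:recursion}
\end{equation}

\subsection{A stable criterion for uniqueness}

Call a map $G$ \emph{$c$-restoring about $\hat m$} on a box $\cN\ni\hat m$ if $G(\hat m)=0$ and
\[
\sgn(d_i)\,G_i(\hat m+d)\ge c|d|\qquad\text{whenever }\hat m+d\in\cN\text{ and }|d_i|=|d| .
\]
We say \emph{restoring} if this holds for some positive value of $c$. It is a form of the dominant diagonal condition used for static logit competition by \citet{milgrom}. It implies that $\hat m$ is the only zero of $G$ in $\cN$. If $\hat m$ is interior and $G$ is $C^1$, letting $d\to0$ shows that the Jacobian at $\hat m$ has an inverse of norm at most $1/c$.

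We will use the Poincar\'e--Miranda theorem. It states that a continuous map from a compact box in $\R^n$ to $\R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

\begin{lemma}\label{lem:restoring}
\begin{enumerate}[label=(\roman*)]
\item Suppose the map \eqref{eq:G} is continuous and restoring about $\hat m$ on $\cM$, and $G(m)-m$ is bounded. Under any ceiling that permits $\hat m$, the stage game has $\hat m$ as its only Nash equilibrium, pure or mixed.
\item Let $G^0$ be $c$-restoring on $\cM'$ about $m^0\ge\one$, with an $M$-Lipschitz Jacobian. Let $\eta\le c^2/(2c+2M)$, and let $\cN\subseteq\cM$ be a box containing the cube of radius $1$ about $m^0$. Suppose $G$ is $C^1$ on $\cN$, and $G-G^0$ and its Jacobian are bounded there by $\eta$. Then $G$ is $(c/2)$-restoring on $\cN$ about a point $\hat m$ with $|\hat m-m^0|\le\eta/c\le1/2$.
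\end{enumerate}
\end{lemma}

\begin{proof}
(i) Against $\hat m_{-i}$, the payoff of firm $i$ increases up to $\hat m_i$ and then decreases. So $\hat m$ is an equilibrium. Now take any equilibrium. For large $m_i$ we have $G_i>0$ whatever the rivals do, so all supports are compact. Choose a firm $i$ and a point $m_i$ of its support that maximize $|m_i-\hat m_i|$. If this maximum is positive, then $\partial Q_i/\partial m_i$ has the strict sign of $\hat m_i-m_i$ against every profile in the rivals' supports. Thus $m_i$ is not a best reply. Since expected payoffs are continuous, this is a contradiction.

(ii) The Poincar\'e--Miranda theorem on the cube of radius $\eta/c$ about $m^0$ gives a zero $\hat m$ of $G$. If $\hat m+d\in\cN$, then $m^0+d\in\cM'$. The function $d\mapsto G(\hat m+d)-G^0(m^0+d)$ vanishes at $0$, and its Jacobian has norm at most $\eta+M\eta/c\le c/2$. It is therefore bounded by $c|d|/2$.
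\end{proof}

We apply this to two reference games. For $u\in\R^n_+$, let $f_i(u)$ be the value of $b_i-u_ib_{-i}$ at $m=\one+u$. Then $f_i$ is nondecreasing in $u_l$ for $l\ne i$, and $f(v^\circ)=0$ by \eqref{eq:v}. Put
\[
\cV=\{v:0\le v\le v^\circ,\ f(v)\ge0\}.
\]
This set contains $0$ and $v^\circ$.

\begin{lemma}\label{lem:reference}
\begin{enumerate}[label=(\roman*)]
\item For $z\in\Omega$, the map $G(\cdot\,;z,0)$ is $c$-restoring on $\cM'$ about $m^\circ$, and $Q(m^\circ;z,0)=0$.
\item Let $z=0$ and $\psi\equiv v-v^\circ$ with $v\in\cV$. There is $u=u(v,r)\in\cV$ such that $G$ is $c$-restoring on $\cM'$ about $\one+u$, and $Q(\one+u)=u-v^\circ$. Moreover,
\begin{equation}
|v^\circ-u|\le\frac{|v^\circ-v|}{1+w_1\min_ib_{-i}^\circ}\le\theta_0|v^\circ-v| .
\label{eq:scalar}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $m=m^\circ+d$ we have $g_i=b_id_i+(b_i-v_i^\circ b_{-i})$. In particular $g(m^\circ)=0$, and
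\[
G_i=(1-\gamma b_i)d_i-\gamma(b_i-v_i^\circ b_{-i}).
\]
If $d_i=|d|$, then $b_i/b_{-i}\le b_i^\circ/b_{-i}^\circ=v_i^\circ$, so $G_i\ge c|d|$. If $d_i=-|d|$, then $b_i/b_{-i}\ge v_i^\circ$, so $G_i\le-c|d|$.

(ii) Write $w=w_1$ and $D=D_1$. At $z=0$, \eqref{eq:Q} and \eqref{eq:G} reduce to
\[
Q_i=\frac{wb_im_i+v_i}{D}-v_i^\circ,\qquad G_i=m_i-1-\frac{wb_im_i+v_i}{D}.
\]
Hence $DG(\one+u)=u-v-wf(u)$. Consider the box $v\le u\le v^\circ$. On the face $u_i=v_i$ we have $f_i(u)\ge f_i(v)\ge0$. On the face $u_i=v_i^\circ$ we have $f_i(u)\le f_i(v^\circ)=0$. The Poincar\'e--Miranda theorem gives $u$ in this box with $u-v=wf(u)$. Then $u\in\cV$ and $Q(\one+u)=u-v^\circ$.

At $m=\one+u+d$ we have
\[
DG_i=d_i(1+wb_{-i})+(u_i-v_i)-w(b_i-u_ib_{-i}).
\]
If $d_i=|d|$, then $b_i-u_ib_{-i}\le e^{-d_i}f_i(u)$. If $d_i=-|d|$, the reverse inequality holds. In both cases,
\[
\sgn(d_i)\,DG_i\ge|d|+(u_i-v_i)\,|1-e^{-d_i}|\ge|d| .
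\]
So $G$ is $c$-restoring.

Finally, let $\xi=|v^\circ-u|=v_i^\circ-u_i$. Then $f_i(u)\ge e^{\xi}(b_i^\circ-u_ib_{-i}^\circ)\ge\xi b_{-i}^\circ$. Thus $v_i^\circ-v_i=\xi+wf_i(u)\ge\xi(1+wb_{-i}^\circ)$, which gives \eqref{eq:scalar}.
\end{proof}

\subsection{One step of backward induction near saturation}

Recovering lost derivatives through analyticity is the classical Cauchy--Kovalevskaya idea. Implicit function theorems in Banach spaces were applied to dynamic equilibrium conditions by \citet{judd}. What we need in addition is a contraction estimate, so that the step can be repeated indefinitely.

Let $\cA$ and $\cA^n$ be the spaces of power series $\psi=\sum_\alpha\psi^{(\alpha)}y^\alpha$ in $y=(y_1,\dots,y_J)$, with coefficients in $\R$ and $\R^n$ respectively, and with finite norm $\|\psi\|=\sum_\alpha|\psi^{(\alpha)}|$. Both are Banach algebras, the second under componentwise multiplication. On $[0,1/2]^J$, every derivative of $\psi$ is $O(\|\psi\|)$. Given a scale $\rho>0$, we regard a series as a function of the state through $z=\rho y$.

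\begin{lemma}\label{lem:step}
There are constants $\eta_1\in(0,1]$ and $K_1$ with the following property. Let $r\in[0,\bar r]$, $v\in\cV$ and $u=u(v,r)$. Let $\psi\in\cA^n$ and $\rho>0$ satisfy $R\coloneqq\|\psi-(v-v^\circ)\|+\rho\le\eta_1$. Then there are $\hat m,\hat\psi\in\cA^n$ such that:
\begin{enumerate}[label=(\roman*)]
\item For $z\in\Omega(\rho/2)\cup\{0\}$, the map $G(\cdot\,;z,\psi)$ is restoring on $\cM$ about $\hat m(z)$. Also $|\hat m(z)-\one-u|\le1/2$ and $\hat\psi(z)=Q(\hat m(z);z,\psi)$.
\item $\|\hat m-\one-u\|+\|\hat\psi-(u-v^\circ)\|\le K_1R$.
\item If $v=v^\circ$, then $\|\hat\psi\|\le\theta\|\psi\|$ and $\|\hat m-m^\circ\|\le K_1\|\psi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$ \emph{Construction and proof of (ii).}
Substitute $z=\rho y$ and $m\in\cA^n$ into \eqref{eq:Q} and \eqref{eq:G}. Since $y_j^+=\lambda_jy_j$,
\begin{equation}
\Psi=\sum_\alpha\psi^{(\alpha)}y^\alpha\Lambda_\alpha,\qquad
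\partial_b\Psi=\sum_\alpha\psi^{(\alpha)}y^\alpha\,\partial_b\Lambda_\alpha,\qquad
\Lambda_\alpha\coloneqq\lambda_1\prod_j\lambda_j^{\alpha_j}.
\label{eq:series}
\end{equation}
These expressions make sense for all real $\rho$ near $0$. Consider the base point $(m,\psi,\rho)=(\one+u,v-v^\circ,0)$. There, $D_j$ and $\chi$ are constant series bounded away from zero. The $\lambda_j$ are constant series in $(0,1)$, bounded away from $1$ by Assumption~\ref{as:slow} and the inequality $b\ge b^\circ$.

Hence, on a ball of constant radius about the base point in $\cA^n\times\cA^n\times\R$, the elements $D_j$ and $\chi$ have bounded inverses in $\cA$, and $\|\lambda_j\|\le\bar\lambda$ for a constant $\bar\lambda<1$. Let $k=\sum_j\alpha_j$. On this ball, each derivative of $\Lambda_\alpha$ or $\partial_b\Lambda_\alpha$ with respect to $(m,\rho)$ is bounded by $\bar\lambda^k$ times a polynomial in $k$, and so is bounded uniformly in $\alpha$. The sums in \eqref{eq:series} are linear in $\psi$. It follows that $G$ and $Q$ are smooth maps from the ball into $\cA^n$, with first and second derivatives bounded by constants.

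At the base point $G=0$, and $\partial_mG$ multiplies each coefficient by the Jacobian of the map in Lemma~\ref{lem:reference}(ii). Its inverse therefore has norm at most $1/c$. The implicit function theorem gives a locally unique solution $\hat m(\psi,\rho)$ of $G=0$ on a ball of constant radius, with first and second derivatives bounded by constants. Put $\hat\psi=Q(\hat m)$. This proves (ii).

$\bullet$ \emph{Proof of (i).}
Fix $z\in\Omega(\rho/2)\cup\{0\}$. By Lemma~\ref{lem:lyapunov}, $y^+\in[0,1/2]^J$ for every $m\in\cM$. Replacing $\psi$ by $v-v^\circ$ thus changes $G(\cdot\,;z,\psi)$ and its Jacobian by $O(R)$, uniformly on $\cM$. Replacing $z$ by $0$ then changes them by $O(\rho)$. For small $\eta_1$, Lemmas~\ref{lem:restoring}(ii) and~\ref{lem:reference}(ii) show that $G(\cdot\,;z,\psi)$ is restoring on $\cM$ about a point within $1/2$ of $\one+u$. Evaluation at $y$ respects sums and products, so $\hat m(z)$ is a zero of this map, and it lies in $\cM$ by (ii). The two points therefore coincide.

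$\bullet$ \emph{Proof of (iii).}
Now $u=v^\circ$ by \eqref{eq:scalar}. Since $g(m^\circ)=0$, local uniqueness gives $\hat m(0,\rho)=m^\circ$ and $\hat\psi(0,\rho)=0$ for all small $\rho$. The bound on $\hat m$ follows, and so does
\[
\|\hat\psi\|\le\big(\|\partial_\psi\hat\psi(0,0)\|+O(R)\big)\|\psi\| .
\]
After decreasing $\eta_1$, it suffices to prove that $\|\partial_\psi\hat\psi(0,0)\|\le\theta_0$.

At the base point, $\chi=\gamma=w_1/D_1$. The Jacobian $H$ of $g$ at $m^\circ$ has entries $H_{ii}=0$ and $H_{il}=v_i^\circ b_l^\circ$ for $l\ne i$. Its $i$th row sums to $b_i^\circ$, so $|H|=b^{\max}\coloneqq\max_ib_i^\circ$. Perturb $\psi$ in the direction $\xi y^\alpha$, where $\xi\in\R^n$. By \eqref{eq:G}, $\hat m$ moves in the direction $dy^\alpha$, where $(I-\chi H)d=-\xi\,\partial_b\Lambda_\alpha/\chi$. By \eqref{eq:Q}, $\hat\psi$ moves in the direction
\[
(\chi Hd+\Lambda_\alpha\xi)\,y^\alpha=\big[\Lambda_\alpha I-(\partial_b\Lambda_\alpha)H(I-\chi H)^{-1}\big]\xi\,y^\alpha .
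\]
Different monomials thus do not interact, and it is enough to bound each bracket. We have
\[
|H(I-\chi H)^{-1}|\le\Gamma\coloneqq\frac{b^{\max}D_1}{D_1-w_1b^{\max}},\qquad
D_1-w_1b^{\max}=1+w_1\min_ib_{-i}^\circ\ge\frac1{\theta_0}.
\]
In particular $\Gamma\le b^\circ D_1\le b^\circ D_j$ for every $j$. Put $\mu_j=\lambda_j+\Gamma|\partial_b\lambda_j|$. Then
\begin{align*}
\mu_1&=\frac1{D_1}+\frac{\Gamma w_1}{D_1^2}=\frac1{D_1-w_1b^{\max}}\le\theta_0,\\
\mu_j&=\frac{D_1}{D_j}+\frac{\Gamma(w_j-w_1)}{D_j^2}\le\frac{D_1+b^\circ(w_j-w_1)}{D_j}=1\qquad(j\ge2).
\end{align*}
The norm of the bracket is at most
\begin{equation}
\Lambda_\alpha+\Gamma|\partial_b\Lambda_\alpha|\le\mu_1\prod_j\mu_j^{\alpha_j}\le\theta_0 .
\label{eq:multiplier}
\end{equation}
The first inequality follows by expanding the product in powers of $\Gamma$ and keeping the terms of degree zero and one.
\end{proof}

\subsection{Iterating the step}

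Put $\sigma_t=\Delta_t$ in cases (a) and (b), and $\sigma_t=|v^\circ|\Delta_t$ in case (c). Then $\sigma_t\le\sigma_{t+1}\le\sigma_t/\theta$. In case (c), $|v^\circ|\le s_0/(1-s_0)$.

\begin{lemma}\label{lem:iterate}
For suitable constants $\rho$, $\delta_0$ and $s_0$, Lemma~\ref{lem:step} applies successively to $\tilde\psi_{T-1},\dots,\tilde\psi_0$. It produces $m_t,\psi_t\in\cA^n$ that satisfy \eqref{eq:recursion} on $\Omega(\rho/2)\cup\{0\}$, with $\|\psi_t\|+\|m_t-m^\circ\|=O(\sigma_t)$.
\end{lemma}

\begin{proof}
Let $\eta=\eta_1/2$ and require $\rho\le\eta$. By \eqref{eq:terminal}, $\|\psi_T\|\le J|v^\circ|$. By the choice of $\delta_0$ or $s_0$, we may assume $(1-\delta)\|\psi_T\|\le(1-\theta)\eta$. Whenever $\|\psi_{t+1}\|\le\theta\eta$, we then have $\|\tilde\psi_t\|\le\eta$, and Lemma~\ref{lem:step}(iii) gives
\begin{equation}
\|\psi_t\|\le\theta\big(\|\psi_{t+1}\|+(1-\delta)\|\psi_T\|\big)\le\theta\eta,
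\qquad\|m_t-m^\circ\|\le K_1\|\tilde\psi_t\| .
\label{eq:contract}
\end{equation}
In case (c), take $s_0$ so small that $\|\psi_T\|\le\theta\eta$. Iterating \eqref{eq:contract} proves the lemma.

In the other cases we first need to reach this ball. Let $v_T=0$ and $v_t=u(v_{t+1},r_t)$. By \eqref{eq:scalar}, $|v_t-v^\circ|\le P\theta_0^{T-t}$. Choose a constant $k_0$ with $P\theta_0^{k_0}\le\theta\eta/2$. Put $R_t=\|\psi_t-(v_t-v^\circ)\|$, so that $R_T\le JP\rho$. Lemma~\ref{lem:step}(ii), applied with $v=v_{t+1}$, gives
\[
R_t\le K_1\big(R_{t+1}+2JP(1-\delta)+\rho\big)
\]
as long as the bracket is at most $\eta_1$. If $\rho$ and $1-\delta_0$ are small enough, this condition holds for the first $\min(k_0,T)$ steps. During those steps all norms are $O(1)$ and $\sigma_t\ge\theta^{k_0}$. If $T>k_0$, we may also arrange that $R_{T-k_0}\le\theta\eta/2$. Then $\|\psi_{T-k_0}\|\le\theta\eta$, and we iterate \eqref{eq:contract}.
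\end{proof}

\subsection{Extension away from saturation}

This step is needed only in cases (a) and (c). Let $\cN$ be the cube of radius $1$ about $m^\circ$, on which $b\ge b^\circ/e$. Put $\ell_k=(\rho/2)\exp(kc_0b^\circ/e)$. By Lemma~\ref{lem:lyapunov}, margins in $\cN$ send $\Omega(\ell_{k+1})$ into $\Omega(\ell_k)$. Fix a constant $k^*$ such that the initial state lies in $\Omega^*\coloneqq\Omega(\ell_{k^*})$.

\begin{lemma}\label{lem:extend}
For each $k\le k^*$ there is a constant $\bar\sigma_k>0$ with the following property. If $t<T$ and $\sigma_t\le\bar\sigma_k$, then $m_t$ and $\psi_t$ extend smoothly to $\Omega(\ell_k)$ and satisfy \eqref{eq:recursion} there, with $m_t\in\cN$. On this set, $m_t-m^\circ$, $\psi_t$ and each of their derivatives are $O(\sigma_t)$.
\end{lemma}

\begin{proof}
The case $k=0$ follows from Lemma~\ref{lem:iterate}, since $\rho$ is now a constant. The function $\psi_T$ is defined everywhere, and it and its derivatives are $O(|v^\circ|)=O(\sigma_T)$ on $\Omega^*$.

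Assume the claim for $k$. Take $\bar\sigma_{k+1}\le\theta\bar\sigma_k$ and let $\sigma_t\le\bar\sigma_{k+1}$. Then $\sigma_{t+1}\le\bar\sigma_k$, so $\tilde\psi_t$ is defined on $\Omega(\ell_k)$, where it and its derivatives are $O(\sigma_t)$. On $\cN\times\Omega(\ell_{k+1})$, the functions $G(m;z,\tilde\psi_t)$ and $Q(m;z,\tilde\psi_t)$ are thus defined. They differ from $G(m;z,0)$ and $Q(m;z,0)$ by $O(\sigma_t)$, and so do their derivatives.

For small $\bar\sigma_{k+1}$, Lemmas~\ref{lem:restoring}(ii) and~\ref{lem:reference}(i) give a unique zero $m_t(z)\in\cN$ of $G$. It lies within $O(\sigma_t)$ of $m^\circ$, and the inverse Jacobian there has norm at most $2/c$. By the implicit function theorem, $m_t$ is smooth. By uniqueness, it agrees with the earlier definition on $\Omega(\ell_k)$. Define $\psi_t$ by \eqref{eq:recursion}.

Since $G(m^\circ;z,0)$ and $Q(m^\circ;z,0)$ vanish for all $z$, the value of $Q$ and all pure $z$-derivatives of $G$ and $Q$ at $m=m_t(z)$ are $O(\sigma_t)$. When \eqref{eq:recursion} is differentiated repeatedly, every other term contains a derivative of $m_t$, and the highest one is multiplied by the Jacobian. Induction on the order gives the bounds for $m_t$, and then for $\psi_t$.
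\end{proof}

\subsection{Verification}

$\bullet$ \emph{Cases (a) and (c).}
Call a time $t<T$ \emph{early} if $\sigma_{t+1}\le\bar\sigma$, where $\bar\sigma\le\bar\sigma_{k^*}$ is a small constant. At an early time, $\tilde\psi_t$ and its first two derivatives are $O(\bar\sigma)$ on $\Omega^*$, a set that is invariant under all prices. Lemmas~\ref{lem:restoring}(ii) and~\ref{lem:reference}(i) therefore apply on the whole of $\cM$. They show that $G(\cdot\,;z,\tilde\psi_t)$ is restoring on $\cM$ about $m_t(z)$ for all $z\in\Omega^*$. By Lemma~\ref{lem:step}(i), the same holds at every time for $z\in\Omega(\rho/2)$. Call a pair $(t,z)$ of either kind \emph{good}. At a good pair, $G(m)-m$ is bounded and
\begin{equation}
\tfrac12\one\le m_t(z)\le m^\circ+\tfrac12\one .
\label{eq:interior}
\end{equation}

We claim that every history leads to a good pair. The state always lies in $\Omega^*$. In case (c), all times are early if $s_0$ is small. In case (a), take $1-\delta_0\le\bar\sigma/2$. Then all $t<T-k_1$ are early, for a constant $k_1$. The ceiling gives $b\ge e^{-P-\bar\pi}\ge e^{K-P}/T$ in every period. By Lemma~\ref{lem:lyapunov}, after any history of length $t\ge T/2$,
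\[
\cL(z)\le\ell_{k^*}\exp\big(-c_0e^{K-P}/2\big).
\]
For large $K$ this is below $\rho/2$, and $T\ge e^K\ge2k_1$. The claim follows.

Now argue backward in time. Suppose that in every equilibrium, after every history of length $t+1$, the profits-to-go are $v_i^\circ\bar S+S_1\psi_{i,t+1}(z)$. This is true for $t+1=T$. Play after a history of length $t$ must then be a Nash equilibrium of the stage game \eqref{eq:Q} with $\psi=\tilde\psi_t$. By Lemma~\ref{lem:restoring}(i) and \eqref{eq:interior}, it is $m_t(z)$, and the profits-to-go are given by $\psi_t$. Conversely, the profile $(m_t)$ admits no profitable one-period deviation after any history, so it is an equilibrium. Lemmas~\ref{lem:iterate} and~\ref{lem:extend}, together with $S_1\le\bar S$, give \eqref{eq:main} after enlarging $K$.

By \eqref{eq:interior}, the ceiling in case (a) does not bind. Remove it, and let firm $i$ choose arbitrary prices while its rivals follow $(m_t)$ at good pairs. At each good pair, $b\ge b_{-i}^\circ/e$, which is bounded below by a constant. Since $T\ge e^K$, for large $K$ the argument above shows that only good pairs are visited. At those pairs $m_{i,t}(z)$ is a best reply among all nonnegative prices. By backward induction the deviation is unprofitable.

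$\bullet$ \emph{Case (b).}
Here $w=\exp(h+(r+q)-qS)$, and we may take $q_0\le1$. Use $z=qS$ as the state. The formulas \eqref{eq:Q}--\eqref{eq:recursion} are then those of a one-segment market with $\bar h_1=h$, peer effect $1$, and rebates $r_t+q\in[0,\bar r+1]$. Apply Lemma~\ref{lem:iterate} to that market. Its constants do not depend on $q$. For small $q_0$, every state lies in $[0,q_0]\subseteq\Omega(\rho/2)\cup\{0\}$. By Lemma~\ref{lem:step}(i), the backward induction above applies after every history. \qed

\section{Appendix: Proof of Theorem~\ref{thm:high}}
\label{app:high}

In this appendix constants depend only on $T$, $\varepsilon$ and the weights $\omega_i$, and $o(1)$ refers to $q\to\infty$. Note that $v^\circ$ depends only on the weights. Put
\[
A=qF-L,\qquad B_i=wb_i=\omega_ie^{A-m_i},\qquad B=\sum_iB_i,\qquad\underline\omega=\min_i\omega_i .
\]
Then $x_i=SB_i/(1+B)$. Since $p_i+r\ge0$, every $B_i\in(0,e^{qF}]$ corresponds to a nonnegative price, as does every $m_i\ge0$. Let $x=\sum_ix_i$. The log-sum inequality and $B\ge x$ bound the industry's profit in one period:
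\begin{equation}
\sum_im_ix_i\le x(A-\ln B)\le x(A-\ln x).
\label{eq:industry}
\end{equation}
The first inequality is an equality when $B_i=\omega_iB$ for all $i$.

$\bullet$ \emph{Equilibrium profits are bounded.}
We show that with $k$ periods left, each firm's equilibrium profit-to-go lies in $[0,M_kS]$ for a constant $M_k$. The lower bound holds because a firm can price at cost. For the upper bound, let $M_0=0$, assume the claim with $M=M_{k-1}$, and put
\[
K=(1+e^2/\underline\omega)^2(7+M/\underline\omega).
\]
Condition on the history and on any public signal. Let $\bar m\le\infty$ be the supremum of the supports of all firms' margins, and let $\mu=\min(\bar m,A)$. Suppose that $\mu>K$.

Some firm $i$ chooses $m_i>\mu-1$ with positive probability. Almost surely, $Y\coloneqq1+B_{-i}\ge\underline\omega e^{A-\mu}$. Indeed, if $\mu=\bar m$, a single rival contributes this much, and if $\mu=A$, it suffices that $Y\ge1$. Put $\check B=\omega_ie^{A-\mu+1}\ge\underline\omega$ and $\xi=\check B/Y\le e/\underline\omega$. For $m_i\ge\mu-1$ we have $B_i\le\check B$ and $m_iB_i\le\mu B_i+\check B$. The payoff of firm $i$, divided by $S$, is then at most
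\[
\frac{m_iB_i+M}{Y+B_i}\le\frac{\mu\xi}{1+\xi}+\xi\Big(1+\frac M{\underline\omega}\Big).
\]
The margin $\mu-2$ yields at least $(\mu-2)e\xi/(1+e\xi)$. The gain from switching to it is at least
\[
\xi\Big[\frac{(e-1)\mu}{(1+\xi)(1+e\xi)}-2e-1-\frac M{\underline\omega}\Big]>0,
\]
which contradicts equilibrium. Hence $\bar m\le K$ or $A\le K$. In either case the current profit is at most $KS$; in the second case we use $me^{K-m}\le K$ for $m\ge K$. So $M_k=M+K$ works.

$\bullet$ \emph{No take-off for $L\ge\kappa_2\sqrt q$.}
Choose $\kappa_2$ with $\kappa_2^2\ge16nM_T$. Let $\mathcal T$ be the event $qF_T\ge L/2$. Let $t^*$ be the first time at which $qF_t\ge L/2$, or $T$ if there is none. For $t<t^*$, \eqref{eq:industry} bounds the industry's profit by $x(-L/2-\ln x)\le-Lx/4+e^{-L/4}$. Total expected profit is nonnegative, so
\[
0\le-\frac L4\,\E F_{t^*}+Te^{-L/4}+nM_T\Pr(\mathcal T),
\qquad\text{where}\quad\Pr(\mathcal T)\le\frac{2q}L\,\E F_{t^*} .
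\]
Since $2nM_Tq/L\le L/8$, we get $\E F_{t^*}\le8Te^{-L/4}/L$ and $\Pr(\mathcal T)\le Te^{-L/4}$. Therefore $\E F_T\le\E F_{t^*}+\Pr(\mathcal T)=o(1)$.

$\bullet$ \emph{The last period.}
This is the game of Lemma~\ref{lem:reference}(ii) with $v=0$. The proof of that lemma, up to the first inequality in \eqref{eq:scalar}, is valid for any $w>0$ with a suitable $c>0$. Withdrawal is strictly dominated by any positive margin. By Lemma~\ref{lem:restoring}(i), the equilibrium is unique. Its margins are $\one+u(A)$ and its profits are $Su(A)$, where $u_i=B_i/(1+B_{-i})$ and $0\le u\le v^\circ$. The function $u$ is smooth by the implicit function theorem, and $u(A)\to v^\circ$ as $A\to\infty$ by \eqref{eq:scalar}. Also,
\begin{equation}
e^{A-1-|v^\circ|}\le B\le e^A .
\label{eq:lastodds}
\end{equation}
Let $d=v_1^\circ-u_1(A)$, and let $B_i^\circ$ be the value of $B_i$ at $m_i^\circ$. Then $B_1=e^dv_1^\circ B_{-1}^\circ$, $B_{-1}\ge B_{-1}^\circ$ and $B_{-1}^\circ\le e^A$. Hence $v_1^\circ-d\le v_1^\circ e^d/(1+e^{-A})$. For each $\bar A$ there is therefore $\eta>0$ such that
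\begin{equation}
u_1(A)\le v_1^\circ-\eta\qquad\text{for all }A\le\bar A .
\label{eq:gap}
\end{equation}

$\bullet$ \emph{Take-off for $L\le\kappa_1\sqrt q$.}
We prove $\E S_T\le2\varepsilon$, which suffices because $\varepsilon$ is arbitrary. By \eqref{eq:lastodds}, we can choose $\bar A$ such that $A_{T-1}\ge\bar A$ implies $S_T\le\varepsilon$. Take $\eta$ from \eqref{eq:gap}, and choose $\kappa_1\in(0,\kappa_2)$ with $\kappa_1^2\le\eta\varepsilon^2/16$.

Condition on the history and signal at time $T-2$. We may assume that $S>\varepsilon$ and $-\kappa_1\sqrt q\le A<\bar A$, since otherwise $S_T\le\varepsilon$. Put $\hat B=4\kappa_1/(\varepsilon\sqrt q)$, which is at most $1$ for large $q$. If $B_1\ge\hat B$, then $x\ge\varepsilon\hat B/2$, and so $A_{T-1}\ge\kappa_1\sqrt q$. For large $q$, the event $\mathcal E=\{A_{T-1}<\bar A\}$ is thus contained in $\{B_1<\hat B\}$.

Let firm 1 deviate from $B_1$ to $\max(B_1,\hat B)$. This matters only on $\{B_1<\hat B\}$. For any $B_1\le\hat B$, its current profit has absolute value at most
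\[
B_1\big(|A|+|\ln\omega_1|+|\ln B_1|\big)\le4\kappa_1^2/\varepsilon+o(1).
\]
The deviation thus costs at most $8\kappa_1^2/\varepsilon+o(1)$ in the current period. It lowers $S_{T-1}$ by at most $\hat B$ and makes $u_1=v_1^\circ-o(1)$. So it raises the last-period profit by at least $\eta S_{T-1}\one_{\mathcal E}-o(1)$. In equilibrium, therefore,
\[
\E[S_{T-1}\one_{\mathcal E}]\le\frac{8\kappa_1^2}{\eta\varepsilon}+o(1)\le\varepsilon .
\]
Outside $\mathcal E$ we have $S_T\le\varepsilon$. This proves (i).

$\bullet$ \emph{The monopolist.}
Let $X=F_T$ and $\phi(X)=\kappa_{\rm M}qX^2-LX$, and let $x_t$ be total sales at time $t$. We have $\sum_tx_tF_t=(X^2-\sum_tx_t^2)/2\le\kappa_{\rm M}X^2$, with equality for equal sales. By \eqref{eq:industry}, profit is at most $\phi(X)+T$.

If $L\ge(\kappa_{\rm M}+\varepsilon)q$, an optimal plan thus satisfies $0\le-\varepsilon qX+T$. So $X\le\varepsilon$ for large $q$.

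If $L\le(\kappa_{\rm M}-\varepsilon)q$, put $X'=1-\varepsilon/2$ and sell $X'/T$ in each period, with $B_i=\omega_iB$. This requires $B\le1$ at time $0$ and $B\le2/\varepsilon$ later, so it is feasible for large $q$. It earns at least $\phi(X')-\ln(2/\varepsilon)$. For any $X\le1-\varepsilon$,
\[
\phi(X')-\phi(X)=(X'-X)\big(\kappa_{\rm M}q(X+X')-L\big)\ge\tfrac38\varepsilon^2q .
\]
For large $q$, no such $X$ is optimal. This proves (ii). \qed

\section{Appendix: Proof of Proposition~\ref{prop:needed}}
\label{app:needed}

Call a game \emph{determinate} if it has exactly one equilibrium and that equilibrium is pure. We keep the notation of Appendix~\ref{app:high}.

$\bullet$ \emph{A two-period game that is not determinate.}
Take $T=2$, $p_i=r=0$ and $C_i=L+\ln n$, with $q$ large. The equilibria correspond to the Nash equilibria of the game in $(B_i)\in(0,1]^n$ with payoffs
\[
\frac{-B_i\big(L+\ln(nB_i)\big)+u_i(qx-L)}{1+B},\qquad x=\frac B{1+B}.
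\]
These payoffs extend continuously to $[0,1]^n$. The choice $B_i=0$ is never a best reply, because the slope there is $+\infty$.

Take $\kappa_1,\kappa_2$ from Theorem~\ref{thm:high} with $\varepsilon=1/4$, and suppose the game is determinate for all $L\in[\kappa_1\sqrt q,\kappa_2\sqrt q]$. Limits of equilibria are equilibria, so the equilibrium is continuous in $L$. By Theorem~\ref{thm:high}, $F_2=1/2$ for some such $L$.

At this $L$, nonnegativity of profits and \eqref{eq:industry} give $Lx\le1+\sum_iv_i^\circ$, so $x=o(1)$. Then $F_2=1/2$ and \eqref{eq:lastodds} show that $A_1=qx-L$ is bounded above and below. Let firm 1 raise $B_1$ by $q^{-3/4}$. Its first-period profit changes by at most $Lq^{-3/4}+o(1)=o(1)$, while $A_1$ rises by $(1-o(1))q^{1/4}$. By \eqref{eq:gap}, its second-period profit rises by at least $\eta-o(1)$. This is a contradiction. So we can fix a large $q$ and an $L$ for which the game is not determinate.

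$\bullet$ \emph{Longer horizons.}
Keep these costs, and consider the market with $p_i=-1$, $h=F_0=0$ and peer effect $1+q$. From the state $F'=1/(1+q)$, its last two periods are a rescaled copy of the game above.

Let $T\ge3$ and suppose that $\cG$ has a pure equilibrium. With sufficiently high prices, $F_{T-3}<F'$. The state $F'$ is then reached at time $T-2$ by a value $B\le1/q$, which can be split among the firms in any positive amounts. Choose the split so that at least two firms depart from their prescribed prices at time $T-3$. The subgame after this history has a pure equilibrium and is not determinate, so it has a second equilibrium. Substitute that one. From no earlier history can a single firm's deviation reach this subgame, so no earlier incentive changes. We obtain a second equilibrium of $\cG$. \qed

\end{document}
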